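# ON THE AUBIN PROPERTY OF SECOND-ORDER CONE EQUILIBRIA WHEN STRICT COMPLEMENTARITY FAILS IN SEVERAL BLOCKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Aubin property of a generalized equation with second-order cone constraints at a nondegenerate solution. Suppose that $\ell$ blocks violate strict complementarity, and that in $k$ of them, of dimension at least three, both the constraint and the multiplier vanish. For rational data of length $L$ the property can be decided in time $2^{O(\ell)}L^{O(k+1)}$. Under the exponential time hypothesis the exponent of $L$ must grow linearly in $k$. If $k$ is unrestricted, the problem is $\forall\mathbb R$-complete, already for monotone two-player games over three-dimensional cones. The Lipschitz modulus shows the same dependence on $k$, unconditionally. For linear complementarity problems over at most $k$ cones of dimension at least three, with integer matrices of order at most $n$ and of norm below a suitable absolute constant, the logarithm of the largest finite modulus at the origin is $n^{\Theta(k)}$ when $k\ge10$ is fixed and $n$ is large. It is $2^{\Theta(k)}$ when all cones are three-dimensional. Over the orthant it is $O(n)$.

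**Key words.** second-order cone programming, Aubin property, Lipschitz modulus, strict complementarity, Nash equilibrium, existential theory of the reals

**AMS subject classifications.** 90C31, 90C33, 49J53, 68Q17

## 1. Introduction.

For a variational inequality over a polyhedral set, the Aubin property of the solution map is settled by finitely many linear problems, indexed by pairs of faces of the critical cone [7]. At the vertex of the orthant this is the P-matrix test. That test is coNP-complete [6], but it costs only $2^\ell$ determinants when $\ell$ constraints violate strict complementarity. Moreover, for integer data, Cramer's rule keeps the logarithm of the Lipschitz modulus polynomial in the size of the problem.

We ask what remains of this picture for the generalized equation (GE)

$$\eta\in F(x)+Dg(x)^\top N_{\mathcal Q}(g(x)),\qquad \mathcal Q=\prod_{j=1}^JQ_{m_j+1}.\tag{1.1}$$

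Here $Q_{m+1}=\{s\in\mathbb R^{m+1}: s_0\ge\|\bar s\|\}$, $m\ge1$, is the second-order cone, $F:\mathbb R^n\to\mathbb R^n$ is $C^1$, and $g=(g^1,\dots,g^J)$ is $C^2$. The solution map $\eta\mapsto x$ is denoted by $S$. For $F=Df$ it gives the critical points of a second-order cone program (SOCP). It also describes Nash equilibria of players who each solve a convex SOCP.

Outrata and Ramírez [15] used the coderivative formula of Outrata and Sun [16] to obtain an exact test for the Aubin property of $S$ at a nondegenerate critical point. With the S-lemma they evaluated this test at local minimizers where at most one block violates strict complementarity (see also [14]). They left open whether this restriction stems from their method or from the geometry of the cones.

For their equivalence theorem, it stems from the method. Chen, Chen, Sun, and Zhu [5] proved that at a nondegenerate local minimizer, with any number of such blocks, the Aubin property amounts to the strong second-order sufficient condition of [4]. This condition can be checked in polynomial time. Ma and Sun [12] showed that the Aubin property and strong regularity coincide for all smooth variational inequalities over $C^2$-cone reducible sets. Further derivative criteria appear in [8] and, for Nash equilibria, in [22]. For a single cone, Yang and Yuan [23] characterized global unique solvability in terms of linear algebra.

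These works leave a different question untouched. *Does the number of blocks violating strict complementarity affect the cost of the test, or the size of the modulus that it certifies?* We show that it governs both once $F$ need not be a gradient, even if $F$ is linear and monotone. Call a block *weak* if it violates strict complementarity. Call it a *vertex block* if $m_j\ge2$ and both its constraint value and its multiplier are zero. Let $\ell$ and $k$ count the weak and the vertex blocks of a nondegenerate solution.

(A) For rational data, deciding the Aubin property is $\forall\mathbb R$-complete. This holds already for monotone games of two players who minimize strongly convex quadratic functions over products of copies of $Q_3$ (Theorem 11). Thus, unless $\mathrm{NP}=\exists\mathbb R$, failure of the property has no short certificate in general, in contrast with the polyhedral case.

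(B) For rational data of length $L$, time $2^{O(\ell)}L^{O(k+1)}$ suffices (Theorem 13). Under the exponential time hypothesis, the exponent of $L$ must grow linearly in $k$ (Theorem 14).

(C) Consider linear complementarity problems over $k$ cones of dimension at least three, with integer matrices of bounded norm. A finite modulus at the origin has logarithm at most $n^{O(k)}$. There are monotone examples with $10r$ cones of dimension at most $2\nu+4$ in which this logarithm is at least $(\nu+1)^r-O(1)$ (Theorem 16).

The lower bounds rest on two constructions:

(i) a monotone game in which the test of [15] becomes a prescribed system of linear equations and equations $\xi_0^2=\|\bar\xi\|^2$;

(ii) a system of five such equations, in dimension at most $\nu+2$, that raises a small number to the power $\nu+1$.

The second construction strengthens the repeated squaring known from Khachiyan's example (see [17]). The upper bounds use the theory of few quadratic equations, due to Barvinok [1] and to Grigoriev and Pasechnik [9].

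Section 2 puts the test into a form suited to our purpose and lists the tools we need. Section 3 contains construction (i) and proves (A). Section 4 proves (B) and (C), and section 5 concludes.

Norms are Euclidean norms and the induced matrix norms. Superscripts label blocks. Running times are measured in bit operations.

## 2. Preliminaries.

### 2.1. Algebra of the second-order cone.

Let $Q=Q_{m+1}$ and $R=\operatorname{diag}(1,-I_m)$. For $q=(q_0,\bar q)$ put

$$\det q=\langle q,Rq\rangle=q_0^2-\|\bar q\|^2 .$$

A vector is *null* if $\det q=0$, that is, if $q\in\pm\partial Q$. Two elementary facts will be used. Nonzero orthogonal elements of $Q$ are both null. If $q\neq0$ is null and $\langle p,q\rangle=0$, then $\det p\le0$.

### 2.2. The coderivative test.

The map $S$ has the *Aubin property* around $(0,x^*)$ if there are $\kappa\ge0$ and a neighborhood $\mathcal V$ of $x^*$ such that
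$$\operatorname{dist}(x,S(\eta'))\le\kappa\|\eta-\eta'\|$$
for all small $\eta,\eta'$ and all $x\in S(\eta)\cap\mathcal V$. The infimum of such $\kappa$ is the modulus $\operatorname{lip}S$.

Let $x^*\in S(0)$, $s=g(x^*)$ and $G=Dg(x^*)$. We always assume that $x^*$ is *nondegenerate*: the range of $G$ and the lineality space of the tangent cone $T_{\mathcal Q}(s)$ together span the whole space. Then exactly one $y\in\mathcal Q$ satisfies $F(x^*)=G^\top y$ and $\langle y,s\rangle=0$. Put

$$A=DF(x^*)-\sum_i y_iD^2g_i(x^*),\qquad \mathcal D_j=\{(q,p): p\in D^*N_{Q_{m_j+1}}(s^j,-y^j)(q)\},$$

where $D^*$ is the limiting coderivative. Block $j$ is weak if $s^j+y^j\notin\operatorname{int}Q_{m_j+1}$.

**Theorem 1** (cf. [15]). *The map $S$ has the Aubin property around $(0,x^*)$ if and only if every solution of*

$$A^\top h+G^\top p=0,\qquad (G^jh,p^j)\in\mathcal D_j,\quad j=1,\dots,J,\tag{2.1}$$

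*has $h=0$. Moreover,*

$$\operatorname{lip}S=\sup\{\|h\|:\ \|A^\top h+G^\top p\|\le1,\ (G^jh,p^j)\in\mathcal D_j\ \text{for all } j\}.\tag{2.2}$$

*Proof.* The criterion is [15, Theorem 24] when $F$ is a gradient, and the argument does not use this assumption. Near $x^*$ we have $S^{-1}=F+N_\Gamma$ with $\Gamma=g^{-1}(\mathcal Q)$. The sum rule and the chain rule [15, Theorem 7] give
$$D^*S^{-1}(x^*,0)(h)=A^\top h+G^\top D^*N_{\mathcal Q}(s,-y)(Gh).$$
Both claims now follow from the Mordukhovich criterion [19, Theorem 9.40]. □

The input of our decision problem is therefore a rational tuple $(A,G,s,y)$ belonging to a nondegenerate solution. Its binary length is $L$. We next describe the sets $\mathcal D_j$.

**Lemma 2.** *Let $j$ be a vertex block, and put $a=\det q$, $b=\langle q,p\rangle$, $c=\det p$. Then $(q,p)\in\mathcal D_j$ if and only if one of the following holds:*

(a) $a\ge0$, $c\ge0$, $q_0\le0$, $p_0\le0$;

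(b) $c=0$, $p_0\le0$, $b\ge0$;

(c) $a=0$, $q_0\le0$, $b\ge0$;

(d) $a\le0$, $c\le0$, $b\ge0$, $b^2=ac$.

*Proof.* Let $P$ be the projection onto $Q=Q_{m_j+1}$, and let $u=-q-p$. By [15, Lemma 19], $(q,p)\in\mathcal D_j$ means $-q\in D^*P(0)(u)$. By [16] (see [15, Theorem 6]), $D^*P(0)(u)$ consists of

- the points $0$ and $u$, and the set $Q\cap(u-Q)$;
- the segments $[u,\,u-\langle u,e\rangle e]$ and $[0,\,\langle u,e\rangle e]$, for unit vectors $e\in\partial Q$ with $\langle u,e\rangle\ge0$;
- the points $Wu$, where, for some unit vector $w$ and some $\alpha\in[0,1]$, the matrix $W$ has eigenvalue $1$ on $(1,w)$, eigenvalue $0$ on $(1,-w)$, and eigenvalue $\alpha$ on $\{0\}\times w^\perp$.

The set $Q\cap(u-Q)$ gives (a). The first segment gives the pairs with $p\in-\mathbb R_+e$ and $\langle q,e\rangle\le0$. Together with the point $u$, which gives $p=0$, these pairs form (b). In the same way, the second segment and the point $0$ give (c).

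The equation $-q=Wu$ says that

$$q=\mu(1,w)+(0,v),\qquad p=\mu'(1,-w)+(0,v'),\qquad v,v'\perp w,\tag{2.3}$$

with $(1-\alpha)v=\alpha v'$. For a pair of the form (2.3) we have $a=-\|v\|^2$, $c=-\|v'\|^2$ and $b=\langle v,v'\rangle$. By the equality case of the Cauchy–Schwarz inequality, such a pair satisfies (d) exactly when $(1-\alpha)v=\alpha v'$ for some $\alpha\in[0,1]$.

It remains to show that (d) implies (2.3) for some $w$. Equivalently, $\Pi=\operatorname{span}\{q,Rp\}$ must be orthogonal to some vector $(1,-w)$ with $\|w\|=1$. The Gram matrix of $q$ and $Rp$ for the form $\langle\cdot,R\,\cdot\rangle$ is $\begin{pmatrix}a&b\\b&c\end{pmatrix}$, which is negative semidefinite and singular.

If $\Pi$ contains a null vector $(1,w)$, semidefiniteness makes $\Pi$ orthogonal to $R(1,w)=(1,-w)$. Otherwise the form is negative definite on $\Pi$. Singularity then gives $\Pi\subset\mathbb Rz$ for some $z$ with $|z_0|<\|\bar z\|$. Since $m_j\ge2$, some unit vector $w$ satisfies $\langle\bar z,w\rangle=z_0$. □

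**Corollary 3.** *For a vertex block, $\langle q,p\rangle\ge0$ on $\mathcal D_j$. The pairs in $\mathcal D_j$ with $\langle q,p\rangle=0$ form the set*

$$\mathcal N=\{(q,p):\ \langle q,p\rangle=0,\ \det q\cdot\det p=0\}.$$

*Proof.* In each case of Lemma 2 we have $b\ge0$, and $b=0$ implies $ac=0$. Conversely, let $b=0$ and, say, $a=0$. If $q=0$, then (c) holds. Otherwise $c\le0$ by section 2.1, and (d) holds. □

**Lemma 4.** *If block $j$ is not weak, then $\mathcal D_j$ is a subspace. If it is weak but not a vertex block, then $\mathcal D_j$ is a union of at most nine polyhedral cones, each given by linear equations and at most four linear inequalities. For rational data these descriptions are rational and computable in polynomial time.*

*Proof.* In the first case $\mathcal D_j=\{(q,p):q=W(q+p)\}$ with $W=DP(s^j-y^j)$. This matrix is $0$, $I$, or a rational function of $s^j-y^j$ and $\|\bar s^j-\bar y^j\|=s_0^j+y_0^j$; see [15, section 2.2 and (3.6)].

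If $y^j=0$ and $s^j$ is a nonzero boundary point, then [15, Theorem 5] gives, with $e=Rs^j$,
$$\mathcal D_j=\{p=0\}\cup\{p\in\mathbb Re,\ \langle q,e\rangle=0\}\cup\{p\in-\mathbb R_+e,\ \langle q,e\rangle\le0\}.$$
If $s^j=0$ and $y^j$ is a nonzero boundary point, take $e=Ry^j$ and exchange $p$ and $q$. Finally, let $m_j=1$ and $s^j=y^j=0$. In the coordinates $s_0\pm s_1$ the cone is $\mathbb R^2_+$, and $\mathcal D_j$ is a product of two three-piece sets of the same kind. □

### 2.3. Tools from complexity theory and real algebraic geometry.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding existential sentences over the reals. The class $\forall\mathbb R$ consists of their complements. One has $\mathrm{NP}\subset\exists\mathbb R\subset\mathrm{PSPACE}$; see [21].

**Theorem 5** ([20]). *It is $\exists\mathbb R$-complete to decide whether finitely many rational polynomials of degree at most two have a common zero in the unit ball.*

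Homogenize the polynomials with a variable $z_0$, and add the equation $z_0^2=\|z\|^2+z_*^2$ with a new variable $z_*$. This shows that it is $\exists\mathbb R$-hard to decide whether rational quadratic forms have a nonzero common zero.

**Theorem 6** ([9]). *Let $\Theta:\mathbb R^N\to\mathbb R^K$ have components of degree at most two, and let $\pi$ be a polynomial of degree at most $d$ on $\mathbb R^K$. Let all coefficients be integers of bit length at most $\tau$. In time $(dN)^{O(K)}\tau^{O(1)}$ one can compute finitely many points, given by real univariate representations, that meet every connected component of $\{\pi\circ\Theta=0\}$.*

The sign of a rational linear form at such a point can be found in time polynomial in the sizes of the form and the representation [2].

**Theorem 7** ([2, Theorem 14.16]). *Consider a prenex formula over the reals with one free variable and at most two quantifier blocks, of sizes $k_1,k_2\ge1$. Let its polynomials have degree at most $d$, where $d\ge2$, and integer coefficients of bit length at most $\tau$. Then it is equivalent to a quantifier-free formula whose polynomials have integer coefficients of bit length $\tau d^{O(k_1k_2)}$.*

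Suppose that such a formula defines a half-line with endpoint $\sigma>0$. Then $\sigma$ is a root of a nonzero polynomial of the quantifier-free formula, and Cauchy's bound gives

$$\log_2(1/\sigma)\le\tau d^{O(k_1k_2)}.\tag{2.4}$$

The *exponential time hypothesis* (ETH) asserts that, for some $\delta>0$, 3-SAT in $v$ variables cannot be solved in time $O(2^{\delta v})$. By the sparsification lemma [10] and the standard reduction to Subset Sum, ETH implies the following. There is $\delta'>0$ such that Subset Sum for $N$ nonnegative integers of $O(N)$ bits cannot be solved in time $O(2^{\delta'N})$.

## 3. Aubin property and two-player games.

Let $\mathcal K\subset V$ be a product of second-order cones of dimension at least three, and let $C$ be a matrix acting on $V\times V$. Two players choose $u\in\mathcal K$ and $v\in\mathcal K$. They minimize, respectively,

$$\tfrac12\|C(u,v)\|^2+\langle u,v\rangle-\langle\eta_1,u\rangle
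\qquad\text{and}\qquad
\tfrac12\|C(u,v)\|^2-\langle u,v\rangle-\langle\eta_2,v\rangle .$$

Each player solves a convex SOCP. The equilibria $x=(u,v)$ are the solutions of

$$\eta\in Mx+N_{\mathcal K\times\mathcal K}(x),\qquad M=C^\top C+\begin{pmatrix}0&I\\-I&0\end{pmatrix}.\tag{3.1}$$

The matrix $M$ is monotone. The solution $x^*=0$ is nondegenerate, its multiplier is zero, and all its blocks are vertex blocks. By [12], the Aubin property of (3.1) is equivalent to strong regularity, so our results on these games apply to that property too.

**Lemma 8.** *For (3.1), the vectors $h=(u,v)$ that occur in solutions of (2.1) are exactly those with $Ch=0$ and $(u^j,v^j)\in\mathcal N$ for all $j$. If $(u^j,v^j)\in\mathcal N$ for all $j$ and $Ch\ne0$, then*
$$\operatorname{lip}S\ge\frac{\|h\|}{\|C\|\,\|Ch\|}.$$

*Proof.* In (2.1) we have $p=-M^\top h=(v,-u)-C^\top Ch$, so $\langle h,p\rangle=-\|Ch\|^2$. By Corollary 3, every block contributes a nonnegative amount to $\langle h,p\rangle$. Hence $Ch=0$ and all contributions vanish. Then $p=(v,-u)$, and Corollary 3 gives $(u^j,v^j)\in\mathcal N$.

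Conversely, let $(u^j,v^j)\in\mathcal N$ for all $j$. Then also $(v^j,-u^j)\in\mathcal N$. Thus $p=(v,-u)$ satisfies all block conditions, and $M^\top h+p=C^\top Ch$. This gives the reverse inclusion and, by (2.2), the estimate. □

**Definition 9.** A *Lorentz system* has unknowns $\xi=(\xi^1,\dots,\xi^I)$ with $\xi^i\in\mathbb R^{d_i+1}$, $d_i\ge2$, and reads

$$E\xi=0,\qquad \det\xi^i=0,\quad i=1,\dots,I,\tag{3.2}$$

where $E$ is an integer matrix.

We shall write such systems in auxiliary variables, of which $\xi$ is an injective linear function. The matrix $E$ is then obtained by elimination.

**Proposition 10.** *From (3.2) one can construct in polynomial time a game (3.1) with an integer matrix $C$ and the following properties.*

(i) *The game has $2I$ blocks, two of dimension $2d_i+2$ for each $i$. If all $d_i=2$, one may instead use $4I$ blocks of dimension three.*

(ii) *Each cost is strongly convex in the player's own variable, and $\|C\|\le\|E\|+O(1)$.*

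(iii) *The vectors $h$ occurring in solutions of (2.1) correspond, by an injective linear map, to the solutions of (3.2). In particular, $S$ has the Aubin property around $(0,0)$ if and only if (3.2) has only the zero solution.*

(iv) *If $\det\xi^i=0$ for all $i$ and $E\xi\neq0$, then $\operatorname{lip}S\ge\|\xi\|/(\|C\|\,\|E\xi\|)$.*

*Proof.* We define a linear map $h(\xi)=(u(\xi),v(\xi))$. In the general case put
$$u^i=(\xi^i,0),\qquad v^i=(0,\xi^i)\qquad\text{in }\mathbb R^{2d_i+2}.$$
Then $\langle u^i,v^i\rangle=0$, $\det u^i=\det\xi^i$ and $\det v^i=-\|\xi^i\|^2$. Hence $(u^i,v^i)\in\mathcal N$ if and only if $\det\xi^i=0$.

In the three-dimensional case let
$$\rho(\zeta)=(0,-\zeta_2,\zeta_1),\qquad B=\begin{pmatrix}3&2&2\\2&1&2\\2&2&1\end{pmatrix},$$
and note that $B^\top RB=R$. For each $i$ use the two pairs $(\xi^i,\rho(\xi^i))$ and $(B\xi^i,\rho(B\xi^i))$. A pair $(\zeta,\rho(\zeta))$ lies in $\mathcal N$ if and only if $\zeta$ is null or lies on the axis $\mathbb R(1,0,0)$. The matrix $B$ preserves $\det$ and moves this axis to $\mathbb R(3,2,2)$. So both pairs lie in $\mathcal N$ if and only if $\det\xi^i=0$.

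In either case the coordinates of $\xi$ are among those of $u(\xi)$. Let $C$ consist of the rows of $E$, acting on these coordinates, together with one row for each remaining coordinate of $(u,v)$ that expresses it through $\xi$. Then
$$\ker C=h(\ker E),\qquad \|Ch(\xi)\|=\|E\xi\|,\qquad \|h(\xi)\|\ge\|\xi\|,\qquad \|C\|\le\|E\|+O(1).$$
Both $u(\cdot)$ and $v(\cdot)$ are injective. Therefore $\ker C$ meets $V\times\{0\}$ and $\{0\}\times V$ only at zero, which gives strong convexity. Claims (iii) and (iv) follow from Lemma 8. □

We can now prove the first main result.

**Theorem 11.** *For rational data at a nondegenerate solution, deciding whether $S$ has the Aubin property is $\forall\mathbb R$-complete. It remains so for the monotone games (3.1) with three-dimensional cones and strongly convex players.*

*Proof.* By Theorem 1 and Lemmas 2 and 4, failure of the property is expressed by an existential sentence of polynomial length. So the problem lies in $\forall\mathbb R$.

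For hardness, let $f_1,\dots,f_s$ be rational quadratic forms in $z\in\mathbb R^N$. Let $\Lambda$ consist of the linear forms $z_i$ and $z_i+z_j$, $i<j$. Write $f_\mu=\sum_{\lambda\in\Lambda}\kappa_{\mu\lambda}\lambda^2$. In the variables $t,z,w_\lambda,\sigma_\lambda$ consider the system

$$\begin{gathered}
tw_\lambda=\lambda(z)^2,\qquad (t+w_\lambda)(3t-w_\lambda)=\sigma_\lambda^2\qquad(\lambda\in\Lambda),\\
\sum_iw_{z_i}=t,\qquad \sum_\lambda\kappa_{\mu\lambda}w_\lambda=0\qquad(\mu=1,\dots,s).
\end{gathered}\tag{3.3}$$

An equation $\alpha\beta=\gamma^2$ is the same as $\det(\alpha+\beta,\alpha-\beta,2\gamma)=0$. So (3.3) is a Lorentz system with all $d_i=2$.

If $t=0$, then $z=0$ and $-w_\lambda^2=\sigma_\lambda^2$, so all variables vanish. A nonzero solution can therefore be scaled to have $t=1$. Then $w_\lambda=\lambda(z)^2$, $\|z\|=1$, and $f_\mu(z)=0$ for all $\mu$.

Conversely, let $z$ be a common zero of the $f_\mu$ with $\|z\|=1$. Then $0\le\lambda(z)^2\le2$, so $z$ extends to a solution of (3.3) with $t=1$.

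By Proposition 10, the associated game fails the Aubin property exactly when the $f_\mu$ have a nonzero common zero. Theorem 5 completes the proof. □

*Remark* 12. Both parts of $M$ in (3.1) are needed for hardness. Without the skew part, the Aubin property just says that $C$ is injective. A zero-sum quadratic game with strongly convex players is strongly monotone, and so always has the property. Vertex blocks are needed too. If $k=0$, failure can be certified by choosing one cone from Lemma 4 for each block and solving a linear feasibility problem. That case therefore lies in coNP.

## 4. Dependence on the number of vertex blocks.

### 4.1. The cost of the test.

Only the vertex blocks enter the exponent of the running time.

**Theorem 13.** *For rational data of length $L$ at a nondegenerate solution with $\ell$ weak blocks, $k$ of which are vertex blocks, the Aubin property of $S$ can be decided in time $2^{O(\ell)}L^{O(k+1)}$.*

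*Proof.* We look for a solution of (2.1) with $\|h\|^2=1$. Choose one case of Lemma 2 for each vertex block, and one cone of Lemma 4 for each other weak block. There are at most $9^\ell$ choices.

Fix a choice. The resulting system consists of linear equations, at most $4\ell$ linear inequalities, the equation $\|h\|^2=1$, and $O(k)$ conditions on the quadratic forms
$$a_j=\det(G^jh),\qquad b_j=\langle G^jh,p^j\rangle,\qquad c_j=\det p^j$$
of the vertex blocks. Convert the inequalities on these forms into equations by adding squared slack variables. Let $Z$ be the real algebraic set defined by all the equations. For a set $T$ of linear inequalities, let $Z_T\subset Z$ be the subset on which they hold with equality.

We dispose of the linear inequalities by enumerating active sets, as in [3]. Suppose the system is solvable, and take a solution whose active set $T$ is maximal. In its connected component of $Z_T$, consider the points at which all inequalities outside $T$ hold strictly. They form a nonempty open subset. This subset is also closed, since a limit point is a solution whose active set contains $T$ and hence equals $T$. So the whole component consists of solutions.

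It therefore suffices, for each of the at most $2^{4\ell}$ sets $T$, to sample every component of $Z_T$ and to test the linear inequalities at the samples. Parametrize the subspace given by the linear equations. Then $Z_T$ has the form $\{\pi\circ\Theta=0\}$. Here $\Theta$ collects $\|h\|^2$, the forms $a_j,b_j,c_j$, and the squared slacks, and $\pi$ is a sum of squares of degree at most four. Since $\Theta$ has $O(k+1)$ components, Theorem 6 gives the bound. □

Over the orthant, the number of weak constraints contributes only a factor $2^\ell$. The next theorem shows that, under ETH, vertex blocks cannot be handled in this way.

**Theorem 14.** *Assume ETH. There is $c>0$ such that, for every sufficiently large $k$, no algorithm decides in time $O(L^{ck})$ the Aubin property of the games (3.1) with at most $k$ blocks.*

*Proof.* Let $r=\lfloor k/6\rfloor$. Take an instance of Subset Sum with $N$ nonnegative integers of $O(N)$ bits and target $T$. In the manner of [18], split the integers into $r$ groups of nearly equal size. List the subset sums $\kappa_{i1},\dots,\kappa_{i\nu}$ of group $i$, with repetitions if necessary, where $\nu=2^{\lceil N/r\rceil}$.

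In the variables $t$, $w_i$, $x_{il}$ consider the Lorentz system

$$\begin{gathered}
t^2=\sum_lx_{il}^2,\qquad w_i^2=\sum_l\kappa_{il}^2x_{il}^2,\qquad (w_i+t)^2=\sum_l(\kappa_{il}+1)^2x_{il}^2\qquad(i=1,\dots,r),\\
\sum_iw_i=Tt.
\end{gathered}\tag{4.1}$$

If $t=0$, all variables vanish. If $t=1$, then $(x_{il}^2)_l$ is a probability vector for each $i$. The second and third equations say that, under this vector, the numbers $\kappa_{il}$ have mean $w_i$ and variance zero. Hence $w_i$ is one of these numbers, and each of them can occur. (A similar use of strict convexity to force a discrete choice appears in [11].) So (4.1) has a nonzero solution exactly when the Subset Sum instance is solvable.

Proposition 10 turns (4.1) into a game with $6r\le k$ blocks. For fixed $k$, its length is $L\le2^{2N/r}N^{O(1)}$. It is constructed in time $2^{C_0N/r}N^{O(1)}$, where $C_0$ is an absolute constant.

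Since $k\le12r$, an algorithm as in the statement would solve Subset Sum in time
$$\big(2^{24cN}+2^{C_0N/r}\big)N^{O(1)}.$$
This contradicts ETH if $24c<\delta'$ and $r>C_0/\delta'$. □

The same systems say something about SOCP itself. In [15], the S-lemma serves to handle a quadratic form on the critical cone when one vertex block is present. Testing positivity on the critical cone is NP-hard already in nonlinear programming [13]. With vertex blocks we obtain more.

**Corollary 15.** *For quadratic SOCPs at a nondegenerate global minimizer, deciding the second-order sufficient condition is $\forall\mathbb R$-hard, even with three-dimensional cones. Under ETH, the lower bound of Theorem 14 holds for this problem with at most $k$ cones of arbitrary dimension.*

*Proof.* Given (3.2), minimize $\|E\xi\|^2+\sum_i\det\xi^i$ over $\xi\in\prod_iQ_{d_i+1}$. The origin is a nondegenerate global minimizer with zero multiplier, and the critical cone is the whole feasible cone. So the second-order sufficient condition fails exactly when (3.2) has a nonzero solution in this cone.

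For (3.3) and (4.1), every solution with $t=1$ has nonnegative leading coordinates $\xi^i_0$ and therefore lies in the cone. The proofs of Theorems 11 and 14 now apply. □

### 4.2. The Lipschitz modulus.

The following result needs no hypothesis from complexity theory.

**Theorem 16.** *Consider the GE $\eta\in Mx+N_{\mathcal Q}(x)$ in $\mathbb R^n$ at $(\eta,x)=(0,0)$, where $\mathcal Q$ is a product of $k$ second-order cones of dimension at least three. There is an absolute constant $c_0$ for which the following hold.*

(i) *If $M$ has integer entries of bit length at most $\tau$, where $\tau\ge1$, and $S$ has the Aubin property, then*
$$\log_2\operatorname{lip}S\le\tau\min\{n^{c_0k},\,2^{c_0n}\}.$$

(ii) *For all integers $r,\nu\ge1$ there is a game (3.1) with $k=10r$ cones of dimension at most $2\nu+4$, strongly convex players, and an integer matrix with $\|M\|\le c_0$, such that $S$ has the Aubin property and*
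$$\log_2\operatorname{lip}S\ge(\nu+1)^r-c_0 .$$
*For $\nu=1$ one may instead use $k=20r$ cones of dimension three.*

*Proof.* We begin with (ii). A *stage* has the variables $t,x_1,\dots,x_\nu,\alpha,\beta,\gamma,\varphi,\varepsilon$. Put
$$X=(t,x_1,\dots,x_\nu),\qquad Y=(x_1,\dots,x_\nu,0),$$
and require the five vectors

$$(\alpha,X),\quad(\beta,Y),\quad(\gamma,X+Y),\quad(\beta,\varphi,\varepsilon),\quad(\gamma,\alpha+\varphi,\varepsilon)\tag{4.2}$$

to be null. The two resulting expressions for $\gamma^2$ give $\alpha\varphi=\langle X,Y\rangle$. Hence

$$\alpha^2\varepsilon^2=\|X\|^2\|Y\|^2-\langle X,Y\rangle^2.\tag{4.3}$$

We claim that $\varepsilon=0$ forces $Y=0$. This is clear if $X=0$. Otherwise (4.3) gives $Y=\lambda X$ for some $\lambda$. Then $X=t(1,\lambda,\dots,\lambda^\nu)$ with $t\neq0$, and the last coordinate of $Y$ gives $\lambda^{\nu+1}=0$. The claim follows.

Now take $r$ stages, indexed by $i$, and link them by

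$$2x_{1,1}=t_1,\qquad t_{i+1}=t_i,\quad x_{i+1,1}=\varepsilon_i\quad(i<r),\qquad \varepsilon_r=0.\tag{4.4}$$

This is a Lorentz system with $I=5r$ and $d_i\le\nu+1$. Every variable is itself a coordinate in (4.2) and enters a bounded number of other coordinates. So $E$ can be formed from (4.4) and from the equations that express the remaining coordinates through these. Its entries lie in $\{0,\pm1,\pm2\}$, and each row and column has a bounded number of nonzero entries. Thus $\|E\|$ is bounded by an absolute constant.

The system has only the zero solution. Indeed, the claim, applied backward from $\varepsilon_r=0$, shows that all $x_{i,l}$ and all $\varepsilon_i$ vanish. Then all $t_i$ vanish by (4.4), and the remaining variables vanish by (4.2).

On the other hand, the system has a very good approximate solution. Put $t_i=1$ and $\lambda_1=1/2$. In stage $i$ let $x_{i,l}=\lambda_i^l$ and
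$$\alpha=\|X\|,\quad\beta=\|Y\|,\quad\gamma=\|X+Y\|,\quad\varphi=\frac{\langle X,Y\rangle}{\|X\|},\quad\varepsilon_i=\operatorname{dist}(Y,\mathbb RX),$$
and set $\lambda_{i+1}=\varepsilon_i$. All vectors (4.2) are null, and
$$\lambda_{i+1}\le\|Y-\lambda_iX\|=\lambda_i^{\nu+1}.$$
All linear equations hold except the last one in (4.4). The resulting $\xi$ therefore satisfies
$$\|\xi\|\ge1,\qquad 0<\|E\xi\|=\varepsilon_r\le2^{-(\nu+1)^r}.$$
Proposition 10 now gives (ii). For $\nu=1$ all vectors in (4.2) are three-dimensional, so its second construction applies.

We turn to (i). Let $\sigma$ be the minimum of $\|M^\top h+p\|^2$ over all $(h,p)$ of norm one with $(h^j,p^j)\in\mathcal D_j$ for all $j$. By Theorem 1, $\sigma>0$ and $\operatorname{lip}S\le\sigma^{-1/2}$. By Lemma 2, the half-line $[\sigma,\infty)$ is defined by an existential formula in $2n$ variables, of degree at most four. Hence (2.4) gives the bound $\tau2^{O(n)}$.

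For the other bound we reduce the number of variables by the perturbation device of [9].

*Step 1: homogenization.* Let $z=(z_0,h,p)\in\mathbb R^N$, where $N=2n+1$. Put $\theta_0=\|z\|^2$ and $\theta_1=\|M^\top h+p\|^2$. Let $\Theta=(\theta_2,\dots,\theta_K)$, where $K=5k+2$, list the quadratic forms
$$z_0^2,\qquad \det h^j,\quad\langle h^j,p^j\rangle,\quad\det p^j,\quad z_0h^j_0,\quad z_0p^j_0\qquad(j=1,\dots,k).$$
By Lemma 2, there is a closed set $Z\subset\mathbb R^{K-1}$, defined by conditions of degree at most two with coefficients $0,\pm1$, with the following property: $\Theta(z)\in Z$ if and only if $z_0=\pm1$ and $z_0(h^j,p^j)\in\mathcal D_j$ for all $j$. Thus
$$\sigma=\min\{\theta_1(z):\ \theta_0(z)=2,\ \Theta(z)\in Z\}.\tag{4.5}$$

*Step 2: perturbation.* Let $\Delta=\operatorname{diag}(1,\dots,N)$ and
$$\theta_i^\delta(z)=\theta_i(z)+\delta\langle z,\Delta^iz\rangle,\qquad i=0,\dots,K.$$
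Let $H(\lambda,\delta)$ be the Hessian of $\sum_i\lambda_i\theta_i^\delta$.

Consider those $\delta$ in the complex projective line for which $H(\lambda,\delta)$ has corank greater than $K$ for some complex $\lambda\ne0$. They form a Zariski closed set, being the projection of a projective variety. This set omits $\delta=\infty$, where the matrix is a multiple of $\sum_i\lambda_i\Delta^i$, because a nonzero polynomial of degree at most $K$ has at most $K$ roots. Hence the set is finite. So for small $\delta>0$ and all $\lambda\neq0$, the corank of $H(\lambda,\delta)$ is at most $K$.

*Step 3: parametrization.* Let $z^*$ solve (4.5). For small $\delta>0$, let $z_\delta$ minimize $\theta_1^\delta$ on the nonempty compact set
$$\{z:\ \theta_i^\delta(z)=\theta_i^\delta(z^*)\ \text{for all } i\ne1\}.$$
Every cluster point of $z_\delta$ as $\delta\to0$ solves (4.5). By the Lagrange multiplier rule, $H(\lambda_\delta,\delta)z_\delta=0$ for some $\lambda_\delta\ne0$.

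Pass to a sequence $\delta\to0$ along which $z_\delta$ converges and one fixed index set $T$, with $|T|\ge N-K$, gives a nonsingular principal submatrix $H_{TT}$. Cramer's rule yields $z_\delta=\psi(\lambda_\delta,\delta,u_\delta)$ for some $u_\delta\in\mathbb R^{N-|T|}$, where
$$\psi_T=-\operatorname{adj}(H_{TT})H_{TT^c}\,u,\qquad \psi_{T^c}=\det(H_{TT})\,u .$$
The map $\psi$ is polynomial in at most $2K+2$ variables. It has degree $O(N)$ and integer coefficients of bit length $\tau N^{O(1)}$.

*Step 4: elimination.* A real number $\sigma'$ satisfies $\sigma'\ge\sigma$ if and only if
$$\forall\epsilon>0\ \ \exists(\lambda,\delta,u,w):\quad w\in Z,\quad|\theta_0(\psi)-2|<\epsilon,\quad\|\Theta(\psi)-w\|^2<\epsilon,\quad\theta_1(\psi)<\sigma'+\epsilon .$$
Necessity follows from Step 3. Sufficiency follows by passing to a limit, since the vectors $\psi$ remain bounded and $Z$ is closed.

This formula has quantifier blocks of sizes $1$ and $O(k)$, and degree $O(N)$. By (2.4), $\log_2(1/\sigma)\le\tau n^{O(k)}$. □

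*Remark* 17. Let $M$ be an integer matrix for which the Aubin property holds at the origin. Over the orthant, the solution map is piecewise linear, and its pieces are inverses of principal submatrices. Hence $\operatorname{lip}S\le\|M\|^{n-1}$. The same bound holds over any $\mathcal Q$ if $M$ is symmetric and monotone, because $M$ must then be positive definite. The growth in Theorem 16(ii) therefore needs both the nonpolyhedral cones and, among monotone problems, the lack of symmetry.

## 5. Conclusions.

At nondegenerate local minimizers of SOCP, the restriction in [15] to one weak block can be removed [5]. For the GE (1.1), and already for monotone games between two SOCP players, the number of vertex blocks is an intrinsic parameter. With a fixed number of weak blocks, the test of [15] runs in polynomial time. Under ETH the degree of the polynomial must grow linearly in the number of vertex blocks, and without a bound on that number the test is $\forall\mathbb R$-complete. For integer linear complementarity problems, the number of digits of the worst finite Lipschitz modulus grows in the same manner, and this is unconditional.

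Our upper and lower bounds agree only up to constant factors in the exponents. The best constants are unknown, even for two vertex blocks.
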